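\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf 1}

\title{Dependence between order statistics decreases with rank distance in the proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent continuous random variables with proportional hazard rates, and let $X_{1:n}<\cdots<X_{n:n}$ be their order statistics. It is shown that the dependence between $X_{i:n}$ and $X_{j:n}$ decreases in the positive quadrant dependence order as $i$ and $j$ draw apart. For fixed $i$, the dependence of $X_{j:n}$ on $X_{i:n}$ decreases in $j>i$ in the more right tail increasing order, and for $i=1$ in the more stochastically increasing order. For variables with positive densities on a common interval, the first result needs only that they be ordered in both hazard rate and reversed hazard rate, and the second that they be ordered in likelihood ratio. The third implies that the order statistics of independent exponential variables with arbitrary rates increase in the dispersive order. Counterexamples show that the three hypotheses cannot be weakened in the natural ways, and that the third result does not extend to all $i$. For identically distributed observations, the decrease of dependence was proved by {\em Av\'erous, Genest and Kochar} (2005).
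\end{abstract}

\section{Introduction}

One expects the first failure time in a group of components to say more about the second failure time than about the tenth. {\em Tukey} (1958) and {\em Kim and David} (1990) examined this for independent and identically distributed (i.i.d.) observations by means of covariances, and their answers depend on the shape of the parent distribution. {\em Av\'erous, Genest and Kochar} (2005) removed the effect of the margins. They proved that, for a random sample from any continuous distribution,
\begin{equation}\label{agk}
(X_{j+1:n}\,|\,X_{i:n})\prec_{\rm SI}(X_{j:n}\,|\,X_{i:n}),\qquad 1\le i<j<n,
\end{equation}
where $\prec_{\rm SI}$ is the more stochastically increasing order. Their theorem also covers changes of $i$ and $n$. It shows that Kendall's tau and Spearman's rho decrease as the two ranks draw apart. {\em Khaledi and Kochar} (2005) extended it to generalized order statistics. In both settings the order statistics are, up to an increasing transformation, partial sums of independent exponential variables.

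For independent observations with different distributions this representation is lost, and the order statistics need not form a Markov chain. {\em Boland et al.}\ (1996) showed that, for $i<j$, $X_{j:n}$ is always right tail increasing (RTI) in $X_{i:n}$, but need not be stochastically increasing (SI) in it. In the proportional hazard rates (PHR) model, {\em Dolati, Genest and Kochar} (2008) and {\em Genest, Kochar and Xu} (2009) compared the dependence between the extremes with that in an i.i.d.\ sample $Y_1,\ldots,Y_n$. {\em Kochar} (2022), using a theorem of {\em Yu} (2021), proved that $(X_{j:n}|X_{1:n})\prec_{\rm SI}(Y_{j:n}|Y_{1:n})$ for every $j\ge2$.

By \eqref{agk}, Kochar's upper bound decreases with $j$. We ask whether the dependence that it bounds does so as well. More generally, does dependence decrease with rank distance \emph{within} a heterogeneous sample? We have not found this question in the literature. For arbitrary independent observations the answer is no, already for $n=3$. In the PHR model it is yes. For independent observations with positive densities on a common interval, we prove the following.
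\begin{enumerate}
\item[(i)] If the observations are ordered in both hazard rate and reversed hazard rate, then $(X_{i:n},X_{j:n})$ decreases in the positive quadrant dependence (PQD) order as $i$ and $j$ draw apart (Theorem~\ref{thm-pqd}).
\item[(ii)] If they are ordered in likelihood ratio, then \eqref{agk} holds for all $i<j<n$ with the more RTI order in place of the more SI order (Theorem~\ref{thm-rti}).
\item[(iii)] If they have proportional hazard rates, then \eqref{agk} itself holds for $i=1$ (Theorem~\ref{thm-si}).
\end{enumerate}
All three statements apply to the PHR model. The first two also apply, for instance, to normal observations with a common variance and to gamma observations with a common shape.

From (iii) we deduce that $X_{1:n}\le_{disp}\cdots\le_{disp}X_{n:n}$ for independent exponential variables with arbitrary rates. Such a chain is known for i.i.d.\ observations with decreasing failure rate; see {\em Kochar} (1996) and {\em Khaledi and Kochar} (2000). The dispersive comparisons of {\em Yu} (2021) and {\em Kochar} (2022) allow unequal rates, but they keep the ranks fixed and compare with a homogeneous sample.

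The proofs rest on a correlation inequality for independent balls thrown into three urns, given the three occupation numbers (Lemma~\ref{lem-assoc}). Urn models have been applied to order statistics before, by {\em Hu and Xie} (2006) and {\em Dubhashi and H\"aggstr\"om} (2008), to obtain monotonicity of conditional probabilities.

Section 2 contains the definitions and Section 3 the main results. Section 4 shows that hazard rate ordering alone does not give (i), that the hypothesis of (i) does not give (ii), and that the hypothesis of (ii) does not give (iii). It also shows that \eqref{agk} can fail for exponential variables when $i>1$.

\section{Preliminaries}

The words increasing and decreasing are used in the weak sense, and $[k]=\{1,\ldots,k\}$. For $r=1,2$, let $(S_r,T_r)$ be a pair of continuous random variables with copula $C_r$, and let $\xi_{rp}$ be the $p$th quantile of $S_r$.

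\begin{defn}
We write $(S_1,T_1)\prec_{\rm PQD}(S_2,T_2)$ if $C_1\le C_2$ on $(0,1)^2$.
\end{defn}

\begin{defn}\label{def-more}
Let $H_{r,s}$ be the conditional distribution function of $T_r$ given $S_r=s$. We write $(T_1|S_1)\prec_{\rm SI}(T_2|S_2)$ if
\begin{equation}\label{more}
H_{2,\xi_{2q}}\circ H_{2,\xi_{2p}}^{-1}(u)\le H_{1,\xi_{1q}}\circ H_{1,\xi_{1p}}^{-1}(u)
\qquad (0<p<q<1,\ 0<u<1).
\end{equation}
We write $(T_1|S_1)\prec_{\rm RTI}(T_2|S_2)$ if \eqref{more} holds when $H_{r,s}$ is the conditional distribution function of $T_r$ given $S_r>s$.
\end{defn}

The more SI order goes back to {\em Yanagimoto and Okamoto} (1969), and the more RTI order is due to {\em Av\'erous and Dortet-Bernadet} (2000). All three orders are transitive and depend only on the copulas.

Throughout, $X_1,\ldots,X_n$ are independent. The variable $X_k$ has distribution function $F_k$, survival function $\bar F_k$ and density $f_k$. \emph{We assume that all the $f_k$ are positive on one open interval $I$ and vanish outside it.}

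\begin{defn}
We write $X_k\le_{hr}X_m$, $X_k\le_{rh}X_m$ or $X_k\le_{lr}X_m$ if, respectively, $\bar F_m/\bar F_k$, $F_m/F_k$ or $f_m/f_k$ is increasing on $I$.
\end{defn}

These are the hazard rate, reversed hazard rate and likelihood ratio orders. The last implies the other two; see {\em Shaked and Shanthikumar} (2007). If $X_1\le_{lr}\cdots\le_{lr}X_n$, then $f_k(x)f_{k+1}(y)\ge f_{k+1}(x)f_k(y)$ for $x\le y$. By integration,
\begin{equation}\label{lr}
\frac{f_k(s)}{P(X_k\in J')}\quad\mbox{and}\quad\frac{P(X_k\in J)}{P(X_k\in J')}\quad\mbox{are decreasing in }k
\end{equation}
whenever the point $s$ and the interval $J$ lie to the left of a nondegenerate interval $J'\subset I$.

In the PHR model, $\bar F_k=\bar F^{\lambda_k}$ for a continuous survival function $\bar F$ and positive numbers $\lambda_k$, not necessarily distinct. The variables $-\log\bar F(X_k)$ are exponential with rates $\lambda_k$, and their order statistics have the same copula as the original ones. In this model we may therefore take the observations to be exponential, whatever the continuous baseline. If $\lambda_1\ge\cdots\ge\lambda_n$, they satisfy $X_1\le_{lr}\cdots\le_{lr}X_n$.

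We also need an order on sets of indices, which is a form of the Gale order.

\begin{defn}
For $A,A'\subset[n]$, we write $A\preceq A'$ if $|A\cap[k]|\le|A'\cap[k]|$ for every $k$. A set function $\psi$ is \emph{$\preceq$-increasing} if $A\preceq A'$ implies $\psi(A)\le\psi(A')$.
\end{defn}

Equivalently, $\psi$ does not decrease when an element is added to the set, or when an element is replaced by a smaller one from outside the set. Thus, if $x_1\ge\cdots\ge x_n\ge0$, each elementary symmetric function of $(x_k)_{k\in A}$ is $\preceq$-increasing in $A$. In particular, so is $\sum_{k\in A}x_k$. We write $x^A=\prod_{k\in A}x_k$.

A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary parts. Differentiating a stable polynomial, or setting a variable equal to a real number, gives a stable polynomial or zero. These facts and the next lemma are in {\em Borcea, Br\"and\'en and Liggett} (2009); the lemma is their Theorem 4.19.

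\begin{lemma}\label{lem-bbl}
Let $A$ be a random subset of $[n]$ whose generating polynomial $E(z^A)$ is stable. If the events $|A|=d$ and $|A|=d+1$ have positive probability, then
$$E\{\psi(A)\mid |A|=d\}\le E\{\psi(A)\mid |A|=d+1\}$$
for every $\psi$ that is increasing with respect to inclusion.
\end{lemma}

\section{Main results}

We begin with two lemmas on random partitions. Let $\alpha_k,\beta_k,\gamma_k,\delta_k$, $k\in[n]$, be positive numbers. Let $Q_{l,d,r}$ be the distribution on ordered partitions $(L,M,B,R)$ of $[n]$ with $|L|=l$, $|M|=d$ and $|B|=r$ given by
$$Q_{l,d,r}(L,M,B,R)\ \propto\ \alpha^L\beta^M\delta^B\gamma^R,$$
and let $E_{l,d,r}$ be its expectation. When $r=0$ we omit the empty cell $B$. The following condition will be used:
\begin{equation}\label{cond}
\mbox{either } l=0, \mbox{ or both } \alpha_k/\beta_k \mbox{ and } \alpha_k/\gamma_k \mbox{ are decreasing in } k.
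\end{equation}
Partitions into three cells of given sizes are ordered by
\begin{equation}\label{order}
(L,M,R)\le(L',M',R')\quad\Longleftrightarrow\quad M\preceq M'\ \mbox{ and }\ R'\preceq R.
\end{equation}

The first lemma says that $Q_{l,d,0}$ is associated for this order. For $l=0$ it is a case of the FKG inequality. The last step of the proof follows the principle of {\em Harris} (1977) that monotone Markov processes with comparable jumps preserve association. Here the monotonicity of the chain is itself obtained from the induction hypothesis.

\begin{lemma}\label{lem-assoc}
Assume \eqref{cond}. If $U$ and $V$ are increasing functions for the order \eqref{order}, then ${\rm Cov}(U,V)\ge0$ under $Q_{l,d,0}$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Encode a partition by the path
$$S_k=\big(|M\cap[k]|,\,-|R\cap[k]|\big),\qquad 0\le k\le n.$$
Then \eqref{order} is the coordinatewise order of paths. The $k$th step is $(0,-1)$, $(0,0)$ or $(1,0)$ according as $k$ lies in $R$, $L$ or $M$. These three vectors are totally ordered.

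Given $S_0,\ldots,S_k$, the induced partition $(L^*,M^*,R^*)$ of $\{k+1,\ldots,n\}$ has a distribution of the same form, with cell sizes determined by $S_k$, and it satisfies \eqref{cond}. Hence $(S_k)$ is a Markov chain. Its possible states at time $k$ are the integer points $(x,-y)$ with
$$0\le x\le d,\qquad 0\le y\le n-l-d,\qquad 0\le k-x-y\le l.$$

We claim that if $\sigma\le\sigma'$ are distinct possible states at time $k$, $1\le k<n$, then the next states can be coupled so that they remain ordered. If $l=0$, then $\sigma'\ge\sigma+(1,1)$ and any coupling will do.

Let $l\ge1$. We can pass from $\sigma$ to $\sigma'$ through possible states by moves $(1,0)$ and $(0,1)$. Indeed, these moves change $k-x-y$ by $-1$ and $+1$, so while both kinds are still needed, one of them keeps this number in $\{0,\ldots,l\}$. Once only one kind is needed, the number moves monotonically to its final value. Since stochastic domination is transitive, two cases remain. Write $Q,Q'$ for the distributions of $(L^*,M^*,R^*)$ given $S_k=\sigma$ and $S_k=\sigma'$, and $E,E'$ for their expectations.

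\emph{Case 1: $\sigma'=\sigma+(1,0)$.} Under $Q'$, the cell $M^*$ has one element fewer than under $Q$, and $L^*$ has one more. Moving $m$ from $M^*$ to $L^*$ multiplies the weight by $\alpha_m/\beta_m$ and leaves $R^*$ unchanged. Every partition with the new sizes is obtained in the same number of ways. Therefore
$$Q'(k+1\in R^*)=\frac{E(T\,\one\{k+1\in R^*\})}{E(T)},\qquad T=\sum_{m\in M^*}\frac{\alpha_m}{\beta_m}.$$
The function $T$ is increasing by \eqref{cond}. The indicator is decreasing, because $k+1$ is the smallest remaining index. By the induction hypothesis, $Q'(k+1\in R^*)\le Q(k+1\in R^*)$. So we can couple the steps in such a way that a step $(0,-1)$ from $\sigma'$ forces the same step from $\sigma$. The second coordinates then remain ordered. So do the first coordinates, which differ by one before the step.

\emph{Case 2: $\sigma'=\sigma+(0,1)$.} Under $Q$, the cell $R^*$ has one element fewer than under $Q'$, and $L^*$ has one more. The same counting gives
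$$Q(k+1\in M^*)=\frac{E'(T\,\one\{k+1\in M^*\})}{E'(T)},\qquad T=\sum_{m\in R^*}\frac{\alpha_m}{\gamma_m}.$$
Now $T$ is decreasing and the indicator is increasing, so $Q(k+1\in M^*)\le Q'(k+1\in M^*)$. We couple the steps in such a way that a step $(1,0)$ from $\sigma$ forces the same step from $\sigma'$. Again both coordinates remain ordered, and the claim is proved.

Put $U_k=E(U\mid S_0,\ldots,S_k)$ and define $V_k$ likewise. By the claim and backward induction on $k$, both are increasing functions on the set of possible paths $(S_0,\ldots,S_k)$. Given $S_0,\ldots,S_{k-1}$, the possible values of $S_k$ are totally ordered, so Chebyshev's covariance inequality applies to $U_k$ and $V_k$. Hence
$${\rm Cov}(U,V)=\sum_{k=1}^nE\big\{{\rm Cov}(U_k,V_k\mid S_0,\ldots,S_{k-1})\big\}\ge0.\qedhere$$
\end{proof}

\begin{lemma}\label{lem-comp}
Assume \eqref{cond}, and let $\delta_k/\gamma_k$ be decreasing in $k$. Let $d+r\le n-l$ and $d\le d'\le n-l$. Then, for every $\preceq$-increasing $\psi$,
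$$E_{l,d,r}\,\psi(M)\le E_{l,d',0}\,\psi(M)\quad\mbox{and}\quad E_{l,d,r}\,\psi(L\cup M)\le E_{l,d',0}\,\psi(L\cup M).$$
\end{lemma}

\begin{proof}
Let $U$ be $\psi(M)$ or $\psi(L\cup M)$. On partitions into three cells, $L\cup M$ is the complement of $R$, so in both cases $U$ is increasing for \eqref{order}. Merging the cells $B$ and $R$ shows that
$$E_{l,d,r}(U)=\frac{E_{l,d,0}(UT)}{E_{l,d,0}(T)},$$
where $T$ is the $r$th elementary symmetric function of $(\delta_k/\gamma_k)_{k\in R}$. As $T$ is decreasing for \eqref{order}, Lemma~\ref{lem-assoc} gives $E_{l,d,r}(U)\le E_{l,d,0}(U)$.

It remains to show that $E_{l,d,0}(U)$ increases with $d$. The polynomial $\prod_k(\alpha_ky+\beta_kz_k+\gamma_k)$ is stable, since each factor is. Hence the coefficient of $y^l$ is a stable polynomial in $z_1,\ldots,z_n$. After normalization it generates a random set whose distribution, given that its size is $d$, is that of $M$ under $Q_{l,d,0}$. Lemma~\ref{lem-bbl} now settles the case $U=\psi(M)$. The same argument with $\beta$ and $\gamma$ interchanged shows that $R$ increases stochastically, for inclusion, with its size $n-l-d$. This settles the case $U=\psi(L\cup M)$.
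\end{proof}

We now return to order statistics. Let $N(t)$ be the number of observations not exceeding $t$. For $t<t'$ in $I$ and $0\le a\le b\le n$, put
$$\Omega_{a,b}=\{N(t)=a,\ N(t')=b\}.$$
Since $X_{j:n}\le t$ means $N(t)\ge j$, we have
\begin{equation}\label{ident}
\one\{X_{j:n}\le t\}-\one\{X_{j+1:n}\le t'\}=\one_{\Omega_{j,j}}-\sum_{a<j<b}\one_{\Omega_{a,b}}.
\end{equation}
Each of our three theorems comes from showing that $X_{i:n}$ is smaller given $\Omega_{j,j}$ than given $\Omega_{a,b}$, for $a<j<b$. The comparison is made in the usual stochastic order, the hazard rate order and the likelihood ratio order, respectively.

\begin{theorem}\label{thm-pqd}
Let $X_1,\ldots,X_n$ be independent, with positive densities on a common interval. Suppose that $X_k\le_{hr}X_{k+1}$ and $X_k\le_{rh}X_{k+1}$ for all $k<n$. Then
$$(X_{i':n},X_{j':n})\prec_{\rm PQD}(X_{i:n},X_{j:n})\qquad\mbox{for } 1\le i'\le i<j\le j'\le n.$$
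\end{theorem}

\begin{proof}
The sample $-X_n,\ldots,-X_1$ satisfies the same hypotheses, and the PQD order is preserved when both coordinates change sign or are interchanged. By this symmetry and transitivity, it suffices to take $i'=i$ and $j'=j+1$.

Let $C_{i,j}$ be the copula of $(X_{i:n},X_{j:n})$, and fix $u,v\in(0,1)$. Let $s$ be the $u$th quantile of $X_{i:n}$, and let $t<t'$ be the $v$th quantiles of $X_{j:n}$ and $X_{j+1:n}$. By \eqref{ident}, $P(\Omega_{j,j})=\sum_{a<j<b}P(\Omega_{a,b})$, and so
\begin{multline}\label{diff}
C_{i,j}(u,v)-C_{i,j+1}(u,v)\\
=\sum_{a<j<b}P(\Omega_{a,b})\big\{P(X_{i:n}\le s\mid\Omega_{j,j})-P(X_{i:n}\le s\mid\Omega_{a,b})\big\}.
\end{multline}
If $s\ge t$, the first conditional probability is one and we are done.

Let $s<t$. Given $\Omega_{a,b}$, the sets $M,B,R$ of indices of the observations in $(-\infty,t]$, $(t,t']$ and $(t',\infty)$ have the distribution $Q_{0,a,b-a}$, with
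$$\beta_k=F_k(t),\qquad\delta_k=F_k(t')-F_k(t),\qquad\gamma_k=\bar F_k(t').$$
The ratio $\delta_k/\gamma_k=\bar F_k(t)/\bar F_k(t')-1$ decreases in $k$ by the hazard rate ordering. Given the partition, the events $\{X_k\le s\}$, $k\in M$, are independent with probabilities $F_k(s)/F_k(t)$. These decrease in $k$ by the reversed hazard rate ordering. Hence the probability $\psi(M)$ that at least $i$ of the events occur is $\preceq$-increasing. For $a<j$, Lemma~\ref{lem-comp} gives
$$P(X_{i:n}\le s\mid\Omega_{a,b})=E_{0,a,b-a}\,\psi(M)\le E_{0,j,0}\,\psi(M)=P(X_{i:n}\le s\mid\Omega_{j,j}).$$
Thus every term in \eqref{diff} is nonnegative.
\end{proof}

\begin{corollary}
Under the conditions of Theorem~\ref{thm-pqd}, and in particular in the PHR model,
$$\kappa(X_{i':n},X_{j':n})\le\kappa(X_{i:n},X_{j:n})\qquad\mbox{for } i'\le i<j\le j'$$
for every measure of concordance $\kappa$ in the sense of Scarsini (1984). For Spearman's rho and Kendall's tau the inequality is strict unless $(i',j')=(i,j)$.
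\end{corollary}

\begin{proof}
Measures of concordance respect the PQD order. For strictness it again suffices to compare $C=C_{i,j}$ with $C'=C_{i,j+1}$. When $s=t$, the sum in \eqref{diff} is at least $P(\Omega_{0,n})>0$. So $C>C'$ in a neighborhood of the corresponding point $(u,v)$. This neighborhood has positive $C$-measure, because all the observations can be close to $t$. Now use $\rho(C)-\rho(C')=12\iint(C-C')\,du\,dv$ and $\tau(C)-\tau(C')=4\int(C-C')\,d(C+C')$.
\end{proof}

For the other two orders we use the following criterion.

\begin{lemma}\label{lem-cross}
Let $1\le i<j<n$, and let $P_s$ denote conditional probability given $X_{i:n}>s$. Suppose that, for all $t<t'$ in $I$ and all $a<j<b$, the ratio $P_s(\Omega_{a,b})/P_s(\Omega_{j,j})$ is increasing in $s\in I\cap(-\infty,t)$. Then
$$(X_{j+1:n}|X_{i:n})\prec_{\rm RTI}(X_{j:n}|X_{i:n}).$$
The same holds for $\prec_{\rm SI}$ if $P_s$ denotes conditional probability given $X_{i:n}=s$.
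\end{lemma}

\begin{proof}
Fix $s_1<s_2$ in $I$ and $u\in(0,1)$. Under $P_{s_1}$, the variables $X_{j:n}$ and $X_{j+1:n}$ are continuous, and their $u$th quantiles $t,t'\in I$ satisfy $s_1<t<t'$. Put
$$\Delta(s)=P_s(X_{j:n}\le t)-P_s(X_{j+1:n}\le t').$$
Then $\Delta(s_1)=0$, and \eqref{more} is the assertion that $\Delta(s_2)\le0$. If $s_2\ge t$, this holds because $P_{s_2}(X_{j:n}\le t)=0$. If $s_2<t$, it holds because, by \eqref{ident} and the hypothesis, $\Delta(s)/P_s(\Omega_{j,j})$ is decreasing for $s<t$.
\end{proof}

\begin{theorem}\label{thm-rti}
Let $X_1,\ldots,X_n$ be independent, with positive densities on a common interval, and let $X_1\le_{lr}\cdots\le_{lr}X_n$. Then
$$(X_{j':n}|X_{i:n})\prec_{\rm RTI}(X_{j:n}|X_{i:n})\qquad\mbox{for } 1\le i<j\le j'\le n.$$
\end{theorem}

\begin{proof}
We may take $j'=j+1$. Fix $t<t'$ in $I$. For $s\in I$, $s<t$, put
$$Z^{a,b}_l(s)=P(N(s)=l,\ \Omega_{a,b}),\qquad W_{a,b}(s)=P(X_{i:n}>s,\ \Omega_{a,b})=\sum_{l<i}Z^{a,b}_l(s).$$
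By Lemma~\ref{lem-cross}, we have to show that $W_{a,b}/W_{j,j}$ is increasing when $a<j<b$. If $a<i$ this is clear, since $W_{a,b}$ is then constant and $W_{j,j}$ is decreasing.

Let $a\ge i$ and $l<i$. Given $N(s)=l$ and $\Omega_{a,b}$, the sets of indices of the observations in $(-\infty,s]$, $(s,t]$, $(t,t']$ and $(t',\infty)$ have the distribution $Q_{l,a-l,b-a}$, with $\alpha_k=F_k(s)$ and
\begin{equation}\label{weights}
\beta_k=F_k(t)-F_k(s),\qquad\delta_k=F_k(t')-F_k(t),\qquad\gamma_k=\bar F_k(t').
\end{equation}
Moving one index from $M$ to $L$ gives the first identity below. The second, valid for almost every $s$, is obtained by specifying which observation equals $X_{i:n}=s$:
\begin{align}
(l+1)\,\frac{Z^{a,b}_{l+1}}{Z^{a,b}_l}&=E_{l,\,a-l,\,b-a}\sum_{k\in M}\frac{\alpha_k}{\beta_k},\label{r1}\\
-\frac{1}{Z^{a,b}_{i-1}}\,\frac{dW_{a,b}}{ds}&=E_{i-1,\,a-i+1,\,b-a}\sum_{k\in M}\frac{f_k(s)}{\beta_k}.\label{r2}
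\end{align}
Both identities hold also with $(j,j)$ in place of $(a,b)$.

By \eqref{lr}, the hypotheses of Lemma~\ref{lem-comp} are satisfied and both sums are $\preceq$-increasing in $M$. So the quantities \eqref{r1} and \eqref{r2} are at least as large for $(j,j)$ as for $(a,b)$. Multiplying the ratios \eqref{r1}, we see that the same is true of $Z^{a,b}_{i-1}/Z^{a,b}_l$ for each $l<i$, and hence of $Z^{a,b}_{i-1}/W_{a,b}$. Multiplying this last quantity by \eqref{r2}, we get
$$-\frac{d}{ds}\log W_{a,b}\le-\frac{d}{ds}\log W_{j,j}\qquad\mbox{almost everywhere}.$$
As $W_{a,b}$ and $W_{j,j}$ are positive and absolutely continuous, $W_{a,b}/W_{j,j}$ is increasing.
\end{proof}

We come to the setting of {\em Kochar} (2022).

\begin{theorem}\label{thm-si}
Let $X_1,\ldots,X_n$ be independent continuous random variables following the PHR model. Then
$$(X_{j':n}|X_{1:n})\prec_{\rm SI}(X_{j:n}|X_{1:n})\qquad\mbox{for } 2\le j\le j'\le n.$$
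\end{theorem}

\begin{proof}
We may take $j'=j+1$ and suppose that the observations are exponential with rates $\lambda_1\ge\cdots\ge\lambda_n$. Fix $0<t<t'$ and let $0<s<t$. We use the weights \eqref{weights}, now together with $\alpha_k=f_k(s)$. By \eqref{lr}, the hypotheses of Lemma~\ref{lem-comp} hold. With $x=t-s$, put
$$\theta_k=\frac{\alpha_k}{\beta_k}=\frac{\lambda_k}{1-e^{-\lambda_kx}},\qquad
\eta_k=\frac{d\theta_k}{ds}=\theta_k(\theta_k-\lambda_k)=\left\{\frac{\lambda_k}{2\sinh(\lambda_kx/2)}\right\}^2.$$
Write $\theta(A)=\sum_{k\in A}\theta_k$ and $\eta(A)=\sum_{k\in A}\eta_k$.

Let $g_{a,b}(s)\,ds=P(X_{1:n}\in ds,\ \Omega_{a,b})$. By Lemma~\ref{lem-cross}, we have to show that $g_{a,b}/g_{j,j}$ is increasing on $(0,t)$ when $a<j<b$. For $a=0$ the ratio is zero. For $a\ge1$,
\begin{equation}\label{dens}
g_{a,b}(s)=\sum_{|A|=a}w(A)\,\beta^A\,\theta(A).
\end{equation}
Here $w(A)$ is the probability that $b-a$ of the observations with indices outside $A$ lie in $(t,t']$ and the rest of them exceed $t'$. It does not depend on $s$. The terms of \eqref{dens}, divided by their sum, give the distribution of $L\cup M$ under $Q_{1,a-1,b-a}$. Since $d\beta_k/ds=-\theta_k\beta_k$, differentiation yields
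\begin{equation}\label{score}
-\frac{d}{ds}\log g_{a,b}(s)=E_{1,a-1,b-a}\,\psi(L\cup M),\qquad \psi(A)=\theta(A)-\frac{\eta(A)}{\theta(A)}.
\end{equation}
This holds also with $(j,j)$ in place of $(a,b)$.

Set $\psi(\emptyset)=0$. We check that $\psi$ is $\preceq$-increasing. As functions of $\lambda_k$, $\theta_k$ is increasing and $\eta_k$ is decreasing. So replacing an index in $A$ by a smaller one increases $\theta(A)$ and decreases $\eta(A)$, and hence increases $\psi(A)$. Next, $\psi(\{k\})=\lambda_k>0$. Finally, for nonempty $A$ and $k\notin A$,
$$\psi(A\cup\{k\})-\psi(A)=\theta_k+\frac{\eta(A)}{\theta(A)}-\frac{\eta(A)+\eta_k}{\theta(A)+\theta_k}\ge\theta_k-\frac{\eta_k}{\theta_k}=\lambda_k>0.$$
By Lemma~\ref{lem-comp}, the expectation in \eqref{score} is therefore at least as large for $(j,j)$ as for $(a,b)$. Hence $g_{a,b}/g_{j,j}$ is increasing.
\end{proof}

Recall that $S\le_{disp}T$ if the difference between any two quantiles of $S$, the higher minus the lower, is at most the corresponding difference for $T$. {\em Kochar} (2022) passes from a dispersive comparison of spacings to a comparison of dependence. We use the same link in the opposite direction.

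\begin{corollary}\label{cor-disp}
Let $X_1,\ldots,X_n$ be independent exponential random variables with arbitrary rates. Then
\begin{align}
X_{j:n}-X_{1:n}&\le_{disp}X_{j+1:n}-X_{1:n},&&2\le j<n,\label{d1}\\
X_{j:n}&\le_{disp}X_{j+1:n},&&1\le j<n.\label{d2}
\end{align}
\end{corollary}

\begin{proof}
The spacing $X_{j:n}-X_{1:n}$ is independent of $X_{1:n}$; see {\em Kochar and Korwar} (1996). Its distribution function $G_j$ is continuous and strictly increasing on $[0,\infty)$. Theorem~\ref{thm-si} thus says that
$$G_j\big(G_j^{-1}(u)-c\big)\le G_{j+1}\big(G_{j+1}^{-1}(u)-c\big)\qquad(c>0,\ 0<u<1).$$
For $0<v<u$, take $c=G_j^{-1}(u)-G_j^{-1}(v)$. The left side is then $v$, so $c\le G_{j+1}^{-1}(u)-G_{j+1}^{-1}(v)$. This is \eqref{d1}.

Now adjoin an independent exponential observation with rate $\lambda_0$, and let $\lambda_0\to\infty$. In the enlarged sample, the distance from the minimum to the $(j+1)$th order statistic converges in distribution to $X_{j:n}$. The quantiles converge too, so \eqref{d1} gives \eqref{d2}.
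\end{proof}

\begin{remark}
Changing the signs of the observations turns Theorem~\ref{thm-rti} into a statement on the dependence of $X_{i:n}$ on $X_{j:n}$, with conditioning on left tails. In the same way, under proportional reversed hazard rates ($F_k=F^{\lambda_k}$), Theorem~\ref{thm-si} shows that the dependence of $X_{i:n}$ on $X_{n:n}$ increases with $i<n$ in the more SI order.
\end{remark}

\section{Counterexamples}

\begin{example}\label{ex1}
\emph{Hazard rate ordering alone is not enough in Theorem~\ref{thm-pqd}.} Let $s=-\log0.95$ and $t=-\log0.9$. Let $X_1,X_2$ be standard exponential. Let $X_3$ have hazard rate $\varepsilon\in[0,1]$ on $(s,1]$, and hazard rate $1$ elsewhere on $(0,\infty)$. Then $X_1\le_{hr}X_2\le_{hr}X_3$. Define $t'$ by $P(X_{3:3}\le t')=P(X_{2:3}\le t)$.

For $\varepsilon=0$ the common value is $0.019$ and $(1-e^{-t'})^2=0.38$, so that $t'<1$. In this case
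\begin{equation}\label{bad}
P(X_{1:3}>s,\ X_{2:3}\le t)>P(X_{1:3}>s,\ X_{3:3}\le t'),
\end{equation}
since the left side is $0.95\times0.05^2$ and the right side is zero. By continuity, \eqref{bad} persists for small $\varepsilon>0$, when all the densities are positive. So $(X_{1:3},X_{3:3})\prec_{\rm PQD}(X_{1:3},X_{2:3})$ is false. A change of signs shows that reversed hazard rate ordering alone is not enough either.
\end{example}

\begin{example}
\emph{The hypotheses of Theorem~\ref{thm-pqd} are not enough in Theorem~\ref{thm-rti}.} Fix $\varepsilon>0$ for which \eqref{bad} holds. Let $Y_1,Y_2,Y_3$ be independent, with $Y_k$ distributed as $X_k$ with probability $w_k$ and uniformly on $(-1,0)$ otherwise. Take $w_3=1/2$ and $w_1=w_2=w>0$, where $w/(1-w)\le\varepsilon/2$.

The hazard rate of $Y_3$ is everywhere at most that of $Y_1$ and $Y_2$. On $(-1,0)$ the three reversed hazard rates agree. At $x>0$, that of $Y_1$ and $Y_2$ is at most $we^{-x}/(1-w)$, while that of $Y_3$ is at least $\varepsilon e^{-x}/2$. So the hypotheses of Theorem~\ref{thm-pqd} hold. Given $Y_{1:3}>0$, however, the sample is that of Example~\ref{ex1}. Thus \eqref{bad} contradicts $(Y_{3:3}|Y_{1:3})\prec_{\rm RTI}(Y_{2:3}|Y_{1:3})$ at the thresholds $0$ and $s$.
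\end{example}

The last two examples share a calculation. Consider two lifetimes that are independent exponentials with rates $(1,1)$ with probability $\pi$, and with rates $(1,2)$ otherwise. Let $G_\pi$ and $K_\pi$ be the distribution functions of their minimum and maximum. As $x\to\infty$,
$$1-G_\pi(x)\sim\pi e^{-2x},\qquad 1-K_\pi(x)\sim(1+\pi)e^{-x}.$$
Hence, as $u\to1$,
$$\frac{1-G_{1/2}\circ G_\pi^{-1}(u)}{1-u}\to\frac1{2\pi},\qquad
\frac{1-K_{1/2}\circ K_\pi^{-1}(u)}{1-u}\to\frac3{2(1+\pi)}.$$
For $\pi>1/2$ and $u$ near $1$, it follows that
\begin{equation}\label{tail}
G_{1/2}\circ G_\pi^{-1}(u)>K_{1/2}\circ K_\pi^{-1}(u)>u.
\end{equation}
These inequalities persist when the four distribution functions are replaced by sufficiently close ones. Suppose then that, given $X_{n-2:n}=s$, the residual lifetimes of the two survivors approach this mixture, with $\pi>1/2$ at $s=s_1$ and with $\pi=1/2$ at $s=s_2>s_1$. Then \eqref{agk} fails for $i=n-2$ and $j=n-1$.

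\begin{example}
\emph{Likelihood ratio ordering is not enough in Theorem~\ref{thm-si}.} Let $X_2,X_3$ be standard exponential. Let $X_1$ have density proportional to $e^{-2x}(1+\one\{x<1\})$, $x>0$. Then $X_1\le_{lr}X_2\le_{lr}X_3$. The hazard rate of $X_1$ tends to $4$ as $x\uparrow1$ and equals $2$ for $x>1$. Given $X_{1:3}=s$, the probability that $X_1$ is the minimum therefore tends to $2/3$ as $s\uparrow1$, and it equals $1/2$ for $s>1$. So \eqref{tail} applies with $\pi=2/3$ and $s_1<1<s_2$, where $s_1$ is close to $1$.
\end{example}

\begin{example}
\emph{In Theorem~\ref{thm-si}, the minimum cannot be replaced by an arbitrary order statistic.} Take $m$ fast exponential observations with rate $\log m$, and three slow ones with rates $2,1,1$. Let $n=m+3$ and $i=n-2$. The expected number of fast observations exceeding $s$ is $\nu=m^{1-s}$. Choose $s_1<s_2$ so that $\nu=(\log m)^{-1/2}$ and $\nu=(\log m)^{-2}$, respectively. Both points tend to $1$ as $m\to\infty$.

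At these points, split the density of $X_{i:n}$ into three parts.
\begin{enumerate}
\item[(a)] Both survivors are slow and the observation at $s$ is fast. This part is of exact order $\nu\log m$.
\item[(b)] Both survivors are slow and the observation at $s$ is slow. This part is of exact order $1$.
\item[(c)] Some survivor is fast. This part is $O(\nu^2\log m+\nu)$.
\end{enumerate}
Thus (a) dominates at $s_1$ and (b) dominates at $s_2$. In (a), the slow observation that has failed is selected with probability proportional to $e^{\lambda s}-1$, where $\lambda$ is its rate. In the limit it is the one with rate $2$ with probability
$$\pi=\frac{e^2-1}{(e^2-1)+2(e-1)}=\frac{e+1}{e+3}>\frac12.$$
In (b) it is selected with probability proportional to $\lambda$, which gives $\pi=1/2$.

By \eqref{tail}, the relation \eqref{agk} fails for $i=n-2$, $j=n-1$ and all large $m$. The comparison with $u$ in \eqref{tail} shows more: for these exponential samples, neither $X_{n-1:n}$ nor $X_{n:n}$ is stochastically increasing in $X_{n-2:n}$. Theorems~\ref{thm-pqd} and~\ref{thm-rti} still apply to them.
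\end{example}

\begin{thebibliography}{99}

\bibitem{} Av\'erous, J. and Dortet-Bernadet, J.-L. (2000). LTD and RTI dependence orderings. {\em Canad. J. Statist.} {\bf 28}, 151--157.

\bibitem{} Av\'erous, J., Genest, C. and Kochar, S. C. (2005). On the dependence structure of order statistics. {\em J. Multivariate Anal.} {\bf 94}, 159--171.

\bibitem{} Boland, P. J., Hollander, M., Joag-Dev, K. and Kochar, S. (1996). Bivariate dependence properties of order statistics. {\em J. Multivariate Anal.} {\bf 56}, 75--89.

\bibitem{} Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. {\em J. Amer. Math. Soc.} {\bf 22}, 521--567.

\bibitem{} Dolati, A., Genest, C. and Kochar, S. C. (2008). On the dependence between the extreme order statistics in the proportional hazards model. {\em J. Multivariate Anal.} {\bf 99}, 777--786.

\bibitem{} Dubhashi, D. and H\"aggstr\"om, O. (2008). A note on conditioning and stochastic domination for order statistics. {\em J. Appl. Probab.} {\bf 45}, 575--579.

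\bibitem{} Genest, C., Kochar, S. C. and Xu, M. (2009). On the range of heterogeneous samples. {\em J. Multivariate Anal.} {\bf 100}, 1587--1592.

\bibitem{} Harris, T. E. (1977). A correlation inequality for Markov processes in partially ordered state spaces. {\em Ann. Probab.} {\bf 5}, 451--454.

\bibitem{} Hu, T. and Xie, C. (2006). Negative dependence in the balls and bins experiment with applications to order statistics. {\em J. Multivariate Anal.} {\bf 97}, 1342--1354.

\bibitem{} Khaledi, B.-E. and Kochar, S. (2000). On dispersive ordering between order statistics in one-sample and two-sample problems. {\em Statist. Probab. Lett.} {\bf 46}, 257--261.

\bibitem{} Khaledi, B.-E. and Kochar, S. (2005). Dependence orderings for generalized order statistics. {\em Statist. Probab. Lett.} {\bf 73}, 357--367.

\bibitem{} Kim, S. H. and David, H. A. (1990). On the dependence structure of order statistics and concomitants of order statistics. {\em J. Statist. Plann. Inference} {\bf 24}, 363--368.

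\bibitem{} Kochar, S. C. (1996). Dispersive ordering of order statistics. {\em Statist. Probab. Lett.} {\bf 27}, 271--274.

\bibitem{} Kochar, S. (2022). Dependence comparisons of order statistics in the proportional hazards model. arXiv:2202.07874.

\bibitem{} Kochar, S. C. and Korwar, R. (1996). Stochastic orders for spacings of heterogeneous exponential random variables. {\em J. Multivariate Anal.} {\bf 57}, 69--83.

\bibitem{} Scarsini, M. (1984). On measures of concordance. {\em Stochastica} {\bf 8}, 201--218.

\bibitem{} Shaked, M. and Shanthikumar, J. G. (2007). {\em Stochastic Orders}. Springer, New York.

\bibitem{} Tukey, J. W. (1958). A problem of Berkson, and minimum variance orderly estimators. {\em Ann. Math. Statist.} {\bf 29}, 588--592.

\bibitem{} Yanagimoto, T. and Okamoto, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. {\em Ann. Inst. Statist. Math.} {\bf 21}, 489--506.

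\bibitem{} Yu, Y. (2021). On stochastic comparisons of order statistics from heterogeneous exponential samples. {\em Probab. Engrg. Inform. Sci.} {\bf 35}; arXiv:1607.06564.

\end{thebibliography}

\end{document}
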